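\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\DD{\mathbb{D}}
\def\HH{\mathcal{H}}
\def\CC{\mathcal{C}}
\def\Ent{\mathrm{Ent}}
\def\Leb{\mathrm{Leb}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{Large Deviations from the Fluid Limit of a Distributed Ledger Model with Random Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed ledger of IOTA type, each new block picks random leaves (tips) of a directed acyclic graph and is attached to them after a random delay. Let blocks arrive in batches of size $N$ at intervals $\epsilon\to0$. For delays with finitely many values, Feng and King proved a fluid limit on bounded time intervals when $\epsilon^3N\to\infty$. We determine the exponential cost of leaving the fluid limit, assuming that the rescaled initial states converge uniformly to a continuous profile. For every batch size and every delay law on $(0,\infty)$ we prove a sample path large deviation principle with speed $\lambda=N/\epsilon$. For finitely many delays, convergent initial densities and a nondegenerate fluid limit, the finer error studied by Feng and King vanishes if and only if $N/\log(1/\epsilon)\to\infty$, and in that case we find its exponential rate, at speed $N$. For delays with finite mean, the rescaled numbers of tips and free tips stay within $\delta$ of their fluid limit for a time $\exp(\lambda V(\delta)+o(\lambda))$, where $V$ is given by a variational formula. The upper and lower exponents agree for all but countably many tolerances $\delta$.
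\end{abstract}

\section{Introduction}
A distributed ledger stores blocks of transactions as the vertices of a directed acyclic graph (DAG). In the IOTA protocol \cite{Popov}, the issuer of a block chooses its parents at random among the \emph{tips}, the blocks that nobody has approved yet, and then performs a proof of work (POW). The block and its edges join the DAG when the POW ends. Until then its parents remain tips and can be chosen again. The tips are thus the backlog of the ledger, and one would like to know both their typical number and the risk of a large departure from it.

The typical behavior at a high arrival rate $\lambda$ is described by a fluid limit. For a constant POW duration, a delay equation was proposed in \cite{FKS}. King \cite{King} proved that it is globally stable and that a deviation of size $\delta$ on a bounded interval has probability $O(\lambda^{-1}\delta^{-2})$. For a general delay law, Cullen, Ferraro, King and Shorten \cite{CFKS} derived a fluid equation and its equilibrium, taking the convergence as an assumption. The equilibrium for finitely many delays was also computed in \cite{PSD}. At a fixed arrival rate, recurrence of the number of tips is proved in \cite{FKD}, and positive recurrence with exponential moments is proved in \cite{MARR} for a network model with bounded delays.

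The closest work to ours is that of Feng and King \cite{FK}. In their model $N$ vertices arrive every $\epsilon$ units of time, and the POW duration takes finitely many values. They measure the distance to the fluid limit on $[0,T]$ by a quantity $g(T)$, which involves the numbers of tips, of free tips, and of pending tips of each type and residual lifetime. Their main theorem \cite[Theorem 3.1]{FK} bounds $\P(g(T)>\delta)$, for fixed $T$ and $\delta$, by a sum containing a term of order $1/(\epsilon^3N)$. It leaves open how small this probability really is, how large the batches must be, and how long the approximation lasts.

We address these three questions for initial states that converge uniformly to a continuous profile.
\begin{enumerate}
\item For any $N\ge1$ and any delay law on $(0,\infty)$, the numbers of tips and free tips satisfy a sample path large deviation principle (LDP) with speed $\lambda=N/\epsilon$ (Theorem \ref{thm_ldp}).
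\item Suppose that there are finitely many delays, that the initial densities of pending tips converge, and that the fluid limit is nondegenerate. Then $g(T)\to0$ exactly when $N/\log(1/\epsilon)\to\infty$. In that case $\P(g(T)>\delta)=\exp(-NJ(\delta)+o(N))$, where $J$ is given by a finite-dimensional formula (Theorem \ref{thm_g}).
\item If the delay has finite mean, the approximation of the tips and free tips first fails by more than $\delta$ at a time $\exp(\lambda V(\delta)+o(\lambda))$, with $0<V(\delta)<\infty$. For bounded delays and two parents, $V(\delta)\sim\delta\log\delta$ as $\delta\to\infty$ (Theorem \ref{thm_exit}).
\end{enumerate}
The exponents in 2 and 3 are exact at the continuity points of the monotone functions $J$ and $V$. To our knowledge, no LDP or exit time exponent was known for this model, even with a constant delay.

The proofs rest on a coupling in which tips are ranked by the time at which they are due to be approved. Under this coupling the process preserves an order, and perturbations of its state do not grow. It then plays the part that the reflection map plays in the large deviations of queues \cite{GOW}. The link between order preservation and nonexpansiveness is classical \cite{CT}. For long times we follow the Freidlin--Wentzell approach to exit problems \cite{FW}, and we trap the process between two extreme copies, as in monotone exact sampling \cite{PW}.

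Section \ref{sec_model} defines the model and its fluid equations. Section \ref{sec_main} states the results, and Section \ref{sec_idea} outlines the method. Section \ref{sec_proof} derives the theorems from a series of lemmas, which are proved in Section \ref{sec_lemmas}.

\section{Model set up}\label{sec_model}
We use the model of \cite{FK}, with $k\ge2$ parents and an arbitrary POW law.

\subsection{Notations}
The times $t_n=n\epsilon$, $n\ge0$, are called \emph{grid times}, and $\lambda=N/\epsilon$. All limits are taken along a sequence of models with $\epsilon\to0$. The integer $N\ge1$ may vary arbitrarily along this sequence, while $k$ and the POW law are fixed. ``Eventually'' refers to the same sequence. We write $\Ent(\cdot|\cdot)$ for relative entropy and $\varphi(\delta\pm)$ for the one-sided limits of a monotone function $\varphi$. The set
\[
\DD_T=\{(t,s):0\le t\le T,\ t\le s\le\infty\}
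\]
is compact, since it includes $s=\infty$.

\subsection{Preliminaries}
At each grid time $N$ vertices arrive. A vertex that arrives at $t_n$ with POW duration $H$ has \emph{completion time} $c=t_n+H$. It is \emph{unfinished} at the times $t\in(t_n,c]$ and belongs to the ledger at the times $t>c$. On arrival it makes $k$ independent uniform \emph{selections} among the tips at time $t_n$.

The \emph{deadline} of a ledger vertex at time $t$ is the least completion time of the vertices that selected it before $t$, or $\infty$ if there are none. The vertex is a \emph{tip} at time $t$ if its deadline is at least $t$. A tip is \emph{free} if its deadline is $\infty$, and \emph{pending} otherwise. For $t\le s\le\infty$ let
\[
Z(t,s)=\text{number of tips at time $t$ with deadline at least $s$}.
\]
The numbers of tips and of free tips are $L(t)=Z(t,t)$ and $F(t)=Z(t,\infty)$. Both are left continuous.

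Let $B(t)$ be the number of completions in $[0,t)$. For $a\in[0,\infty]$, let $Q(t,a)$ be the number of vertices that are unfinished at time $t$ and have completion time less than $t+a$. The rescaled \emph{state} and the norm we use for it are
\[
X(t)=\lambda^{-1}\big(Z(t,t+\cdot),\,Q(t,\cdot)\big),\qquad \|(z,q)\|=\sup|z|+2\sup|q|.
\]

\subsection{Distributions of random variables}
The POW law $\mu$ is a probability measure on $(0,\infty)$. Put $G(a)=\mu((0,a))$ and $\bar G=1-G$. The arrivals carry independent \emph{marks} $(H,U_1,\dots,U_k)$ with law
\[
\pi=\mu\otimes\Leb^{\otimes k}\quad\text{on}\quad\Xi=(0,\infty)\times[0,1]^k.
\]
The $kN$ selections of a batch are performed one after another. Before each of them, list the $L=L(t_n)$ tips in order of decreasing current deadline, breaking ties by any fixed rule. A selection with variable $U$ takes the tip in position $\lfloor UL\rfloor+1$. The deadline of that tip is replaced by its minimum with the completion time of the selecting vertex. If the position does not exist, nothing happens.

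The set of tips does not change during a batch. So the selected tips are independent and uniform, as the model requires.

\subsection{Update rules of the model}
Put $D(t,s)=B(t)-Z(t,s)$. A completion adds one to both $B$ and $Z(\cdot,s)$, and the tips removed before time $s$ are not counted by $Z(\cdot,s)$. Hence $t\mapsto D(t,s)$ changes on $[0,s]$ only through selections. A selection at time $t_n$, with variable $U$ and completion time $c$, acts on the current values by
\begin{equation}\label{update}
D(s)\ \longmapsto\ D(s)+1\{c<s,\ UL<Z(s)\},\qquad s\in[t_n,\infty].
\end{equation}

\subsection{The fluid limit}
A \emph{fluid state} is a pair $x=(z_0,q_0)$ of continuous functions from $[0,\infty]$ to $[0,\infty)$, with $z_0$ nonincreasing, $q_0$ nondecreasing and $q_0(0)=0$. A \emph{control} on $[0,T]$ is a measure $\nu=dr\,\nu_r(dh,du)$ on $[0,T]\times\Xi$, where the $\nu_r$ are probability measures and the \emph{cost}
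\[
\HH(\nu)=\int_0^T\Ent(\nu_r|\pi)\,dr
\]
is finite. For every other finite measure we set $\HH=\infty$.

\begin{defn}\label{def_sol}
Given $x$ and $\nu$, let $b(t)=q_0(t)+\nu(r+h<t)$. A \emph{solution} is a continuous function $z\ge0$ on $\DD_T$, nonincreasing in $s$, with the following property. Put $l(t)=z(t,t)$. For every $s$,
\begin{equation}\label{eq_z}
z(t,s)=z_0(s)+b(t)-\int_0^t\beta(r,s)\,dr,
\end{equation}
where, for almost every $r$,
\begin{equation}\label{eq_beta}
\sum_{j=1}^k\nu_r\big(r+h<s,\ u_jl(r)<z(r,s)\big)\le\beta(r,s)\le\sum_{j=1}^k\nu_r\big(r+h<s,\ u_jl(r)\le z(r,s)\big).
\end{equation}
\end{defn}

Since $\nu_r\ll\pi$, the two bounds coincide when $l(r)>0$. Writing them as inequalities lets us treat paths on which $l$ vanishes.

\begin{prop}\label{prop_exist}
For every fluid state and every control there is exactly one solution $z^\nu$.
\end{prop}

Write $l^\nu(t)=z^\nu(t,t)$ and $f^\nu(t)=z^\nu(t,\infty)$. The \emph{fluid limit} is the solution for the control $\nu^0=dr\otimes\pi$. It is defined for all $t\ge0$, and we denote it by $z,l,f$. In this case
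\begin{equation}\label{eq_fluid}
b(t)=q_0(t)+\int_0^tG(r)\,dr,\qquad \beta(t,s)=kG(s-t)\frac{z(t,s)}{l(t)}\quad\text{when }l(t)>0.
\end{equation}

Suppose that $\mu$ has finite mean. The equilibrium equation, found in \cite{CFKS} for $k=2$, is
\begin{equation}\label{eq_Phi}
\ell=\Phi(\ell):=\int_0^\infty\exp\Big(-\frac k\ell\int_0^yG(r)\,dr\Big)dy.
\end{equation}
The ratio $\Phi(\ell)/\ell=\int_0^\infty\exp(-k\E(y-H/\ell)_+)\,dy$ decreases continuously and strictly from $\infty$ to $1/k$. So \eqref{eq_Phi} has a unique positive root $l^*$. Put $f^*=l^*/k$ and
\[
\zeta(a)=\int_0^\infty\exp\Big(-\frac k{l^*}\int_0^yG(a+r)\,dr\Big)dy,\qquad q^*(a)=\int_0^a\bar G(r)\,dr,\qquad x^*=(\zeta,q^*).
\]
Then $\zeta(0)=l^*$, $\zeta(\infty)=f^*$, and $\zeta'=kG\zeta/l^*-1$ almost everywhere. Hence the fluid limit started from $x^*$ is $z(t,s)=\zeta(s-t)$.

\subsection{Initial conditions}
At time $0$ we are given finitely many tips with deadlines in $[0,\infty]$, and finitely many unfinished vertices with completion times in $[0,\infty)$. We call a process started from such data a \emph{system}. The data are deterministic, and we always assume:
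\begin{itemize}
\item[(A)] $\|X(0)-x\|\to0$ for a fluid state $x$.
\end{itemize}
Every fluid state is such a limit. A ledger started from a single vertex has $x=0$.

Only Theorem \ref{thm_g} uses the following further assumption, which puts us in the setting of \cite{FK}.
\begin{itemize}
\item[(B)] $\mu=\sum_{i=1}^Mp_i\delta_{h_i}$, where all $p_i>0$ and $h_1<\dots<h_M$ are multiples of $\epsilon$. Each initial pending tip has a Type $i$ and a deadline in $\{0,\epsilon,\dots,h_i-\epsilon\}$. The number $W_i(0,u)$ of those with Type $i$ and deadline $u$ satisfies $\max_u|W_i(0,u)/N-w_i^0(u)|\to0$, for a continuous function $w_i^0$ on $[0,h_i]$. Finally, $l>0$ on $[0,T]$ and $f(T)>0$.
\end{itemize}
The last sentence of (B) holds whenever $f(0)>0$, because $l(t)\ge f((t-h_1)_+)$ and $df\ge-k(f/l)\,dt$. It also holds under the hypotheses of \cite{FK}, where $l$ is bounded below and $f'=1-2f/l$.

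Under (B), an arrival with duration $h_i$ has Type $i$. The Type of a pending tip is the least Type among the selecting vertices whose completion time equals its deadline. For a grid time $t$ and $u\in\{0,\epsilon,\dots,h_i-\epsilon\}$, let $W_i(t,u)$ count the pending tips of Type $i$ with deadline $t+u$. Put
\[
\phi(r,t,s)=\exp\Big(-k\int_r^t\frac{G(s-y)}{l(y)}\,dy\Big),\qquad
\psi_i(t,s)=\frac{z(s-h_i,s)}{l(s-h_i)}\,\phi(s-h_i,t,s).
\]
With $s=t+u$, the fluid counterpart of $W_i/N$ is
\begin{equation}\label{eq_w}
w_i(t,u)=\begin{cases}w_i^0(s)\,\phi(0,t,s),&s<h_i,\\ kp_i\,\psi_i(t,s),&s\ge h_i.\end{cases}
\end{equation}
This is the solution along characteristics of the transport equation of \cite{FK},
\[
(\partial_t-\partial_u)w_i=-kG(u)\frac{w_i}{l},\qquad w_i(t,h_i)=kp_i\frac{z(t,t+h_i)}{l(t)}.
\]
There $k=2$, and the mass $z(t,t+h_i)$ of tips with residual lifetime at least $h_i$ is written as $f(t)+\sum_{j>i}\int_{h_i}^{h_j}w_j(t,u)\,du$. Our initial conditions are formulated differently from those of \cite{FK}, which constrain a history on $[-2h_M,0]$ and obtain the fluid data from it by interpolation. We ask instead for convergence of the state at time $0$.

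\section{Main Results}\label{sec_main}
We begin with the error in the numbers of tips and free tips,
\[
g_0(T)=\sup_{0\le t\le T}\Big\{\Big|\frac{F(t)}\lambda-f(t)\Big|+\Big|\frac{L(t)}\lambda-l(t)\Big|\Big\}.
\]
The least cost of an error $\delta>0$ is
\[
R_{x,T}(\delta)=\inf\Big\{\HH(\nu):\ \sup_{t\le T}\big(|f^\nu(t)-f(t)|+|l^\nu(t)-l(t)|\big)\ge\delta\Big\},
\]
with $\inf\emptyset=\infty$.

\begin{thm}\label{thm_ldp}
Assume (A), let $\mu$ and $N\ge1$ be arbitrary, and fix $T>0$. In the uniform norm on $\DD_T$, the process $Z/\lambda$ satisfies the LDP with speed $\lambda$ and rate function
\[
I(y)=\inf\{\HH(\nu):z^\nu=y\}.
\]
That is, $I$ has compact level sets, and for open sets $O$ and closed sets $C$,
\[
\liminf\frac1\lambda\log\P(Z/\lambda\in O)\ge-\inf_OI,\qquad
\limsup\frac1\lambda\log\P(Z/\lambda\in C)\le-\inf_CI.
\]
The only zero of $I$ is the fluid limit. For every $\delta>0$,
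\begin{equation}\label{eq_R}
-R_{x,T}(\delta+)\le\liminf\frac{\log\P(g_0(T)>\delta)}\lambda\le\limsup\frac{\log\P(g_0(T)>\delta)}\lambda\le-R_{x,T}(\delta)<0.
\end{equation}
\end{thm}

For events that are not measurable, the lower bound holds with inner probability and the upper bound with outer probability.

Next assume (B). The error of Feng and King, evaluated on the grid, is
\[
g(T)=\max_{0<t_n\le T}\Big\{\Big|\frac{F(t_n)}\lambda-f(t_n)\Big|+\Big|\frac{L(t_n)}\lambda-l(t_n)\Big|+\sum_{i=1}^M\max_u\Big|\frac{W_i(t_n,u)}N-w_i(t_n,u)\Big|\Big\}.
\]
To describe its rate we record where a deviation occurs. A \emph{pattern} $\omega$ consists of:
\begin{itemize}
\item a time $t\in[0,T]$ and, for each $i\le M$, a deadline $s_i\in[t,t+h_i]$ and a sign $\sigma_i=\pm1$;
\item a set $\CC_0\subseteq\{i:s_i\le h_i\}$;
\item a partition $\mathcal P$ of the remaining indices into classes, on each of which $s_i-h_i$ is constant and nonnegative.
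\end{itemize}
The indices in $\CC_0$ refer to tips that were pending at time $0$. Those in one class refer to tips selected by one batch. Put $\theta_i=\phi(0,t,s_i)$ for $i\in\CC_0$ and $\theta_i=\psi_i(t,s_i)$ otherwise. With $\chi_i(\alpha)=1+\theta_i(e^{\sigma_i\alpha}-1)$, define
\begin{align*}
\Lambda_\omega(\alpha)&=\sum_{i\in\CC_0}w_i^0(s_i)\log\chi_i(\alpha)+\sum_{\CC\in\mathcal P}\log\Big(1+\sum_{i\in\CC}p_i\big(\chi_i(\alpha)^k-1\big)\Big),\\
J(\delta)&=\inf_\omega\ \sup_{\alpha\in\mathbb R}\big\{\alpha(\Lambda_\omega'(0)+\delta)-\Lambda_\omega(\alpha)\big\}.
\end{align*}

\begin{thm}\label{thm_g}
Fix $T>0$ and assume (A) and (B). Then $g(T)\to0$ in probability if and only if $N/\log(1/\epsilon)\to\infty$. In that case, for every $\delta>0$,
\begin{equation}\label{eq_J}
-J(\delta+)\le\liminf\frac{\log\P(g(T)>\delta)}N\le\limsup\frac{\log\P(g(T)>\delta)}N\le-J(\delta-).
\end{equation}
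Moreover $J(\delta)\ge c\delta^2$ for a constant $c>0$.
\end{thm}

The last result lets the horizon grow. Define the quasi-potential
\[
V(\delta)=\inf_{T>0}R_{x^*,T}(\delta).
\]
It depends only on $\mu$ and $k$.

\begin{thm}\label{thm_exit}
Assume (A), let $\mu$ have finite mean, and let $N\ge1$ be arbitrary. For every $\delta>0$ we have $0<V(\delta)<\infty$, and
\[
\P\big(g_0(e^{\lambda v})>\delta\big)\longrightarrow
\begin{cases}0&\text{if }v<V(\delta-),\\ 1&\text{if }v>V(\delta+).\end{cases}
\]
If $\mu$ has bounded support, then $V(\delta)\sim\frac k2\,\delta\log\delta$ as $\delta\to\infty$.
\end{thm}

The functions $R_{x,T}$, $J$ and $V$ are nondecreasing. So in each theorem the upper and lower exponents agree for all but countably many $\delta$.

\subsection{Discussion}
Theorem \ref{thm_g} replaces the condition $\epsilon^3N\to\infty$ of \cite{FK} by a necessary and sufficient one, and the polynomial bound by the true exponential rate. Comparison with Theorem \ref{thm_ldp} shows that large batches are needed only for the terms $W_i$. Each of these is produced by a single batch, whereas $F$ and $L$ average over order $1/\epsilon$ batches.

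For a constant delay $h$ and $x=x^*$, the rate function can be written out. No finite deadline exceeds $t+h$ at time $t$, so a solution is determined by $\varphi=f^\nu$. Indeed, if we set $\varphi=f^*$ on $[-h,0]$, then \eqref{eq_z} gives $z^\nu(t,s)=\varphi(t\wedge(s-h))+(t-s+h)_+$ and
\[
1-\varphi'(t)=\sum_j\nu_t\Big(u_j<\frac{\varphi(t)}{h+\varphi(t-h)}\Big).
\]
The least entropy under this constraint is the Cram\'er rate of a binomial law. Therefore
\[
I(z^\nu)=k\int_0^T\mathrm{kl}\Big(\frac{1-\varphi'(t)}k\ \Big|\ \frac{\varphi(t)}{h+\varphi(t-h)}\Big)dt,
\]
where $\mathrm{kl}(a|p)$ is the relative entropy of Bernoulli$(a)$ with respect to Bernoulli$(p)$.

We do not decide whether the exponents have jumps at which both one-sided limits are finite. For unbounded delays we obtain only an upper bound on the growth of $V$, in Lemma \ref{lem_V}. Adversarial issuers and differing local views of the ledger are not treated.

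\section{Idea of Proof}\label{sec_idea}
The condition $UL<Z(s)$ in \eqref{update} can be written as
\begin{equation}\label{eq_key}
U\,\big(L-Z(s)\big)<(1-U)\,Z(s).
\end{equation}
Run two systems with the same marks, and look at a deadline $s$ at which $D'-D$ is about to exceed its previous bound. There the primed system has no more tips with deadline at least $s$, and no fewer tips with deadline below $s$, than the other system. By \eqref{eq_key}, a selection that raises $D'(s)$ must also raise $D(s)$. So the bound is never exceeded. This takes the place of Gronwall's inequality, and it needs neither a bounded horizon nor a lower bound on $L$.

A continuous version of this argument gives uniqueness in Definition \ref{def_sol}. It follows that $Z/\lambda$ is asymptotically a continuous function of the empirical measure of the marks, and Sanov's theorem yields Theorem \ref{thm_ldp}.

Deviations of $Z/\lambda$ are negligible at the slower speed $N$. Each $W_i$ then behaves like an independent thinning of the selections of one batch. Computing its moment generating function gives Theorem \ref{thm_g}.

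For Theorem \ref{thm_exit} we compare the system with a copy restarted from equilibrium in the recent past. In each block of time the two come close, except with probability $e^{-c\lambda}$, and once close they stay close. After many blocks the influence of the earlier past is negligible on the exponential scale, and Theorem \ref{thm_ldp} applies.

\section{Proof of the Theorems}\label{sec_proof}
We use the following standard results \cite[Theorems 6.2.10, 4.2.1, 4.2.13 and 2.3.6]{DZ}.
\begin{itemize}
\item \emph{Sanov's theorem.} The empirical measure of $n$ independent samples from a law $P$ on a Polish space satisfies the LDP in the weak topology, with speed $n$ and good rate function $\Ent(\cdot|P)$.
\item \emph{Contraction.} An LDP with a good rate function passes to the image under a map that is continuous at every point of finite rate. The new rate is the infimum over preimages. In a metric space, the LDP is unchanged by perturbations that tend to zero uniformly.
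\item \emph{The G\"artner--Ellis theorem.} Let $N\to\infty$. If real random variables $Y$ satisfy $N^{-1}\log\E e^{\alpha Y}\to\Lambda(\alpha)$, with $\Lambda$ finite and differentiable on $\mathbb R$, then $Y/N$ satisfies the LDP with speed $N$ and rate $\Lambda^*(y)=\sup_\alpha\{\alpha y-\Lambda(\alpha)\}$.
\end{itemize}
The first lemma is the comparison described in Section \ref{sec_idea}. All lemmas are proved in Section \ref{sec_lemmas}.

\begin{lem}\label{lem_comp}
Let two systems be driven by the same marks.
\begin{itemize}
\item[(a)] Let $m$ be an integer. If $D'(0,s)\le D(0,s)+m$ for all $s$, and $B'(t)\le B(t)+m$ for all $t$, then $D'(t,s)\le D(t,s)+m$ for all $t\le s$.
\item[(b)] For every grid time $r$ and all $r\le t\le s$, we have $|Z'(t,s)-Z(t,s)|\le\lambda\|X'(r)-X(r)\|$.
\end{itemize}
\end{lem}

\subsection{Deviations in number of tips}
Here we prove Proposition \ref{prop_exist} and Theorem \ref{thm_ldp}. Let
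\[
\nu^\lambda=\frac1\lambda\sum_{v\text{ arriving in }[0,T)}\delta_{(\text{arrival time of }v,\ \text{mark of }v)}.
\]
The finite measures on $[0,T]\times\Xi$ carry the weak topology. The next lemma is a known form of Sanov's theorem (compare \cite{DZa}), and we include a short derivation.

\begin{lem}\label{lem_sanov}
The measures $\nu^\lambda$ satisfy the LDP with speed $\lambda$ and good rate function $\HH$.
\end{lem}

\begin{lem}\label{lem_unique}
For a given fluid state and control there is at most one solution.
\end{lem}

\begin{lem}\label{lem_conv}
Assume (A). Along any subsequence, choose deterministic marks such that $\nu^\lambda$ converges to a control $\nu$. Then $Z/\lambda$ converges uniformly on $\DD_T$ to a solution for $\nu$.
\end{lem}

By the lower bound in Lemma \ref{lem_sanov}, each neighborhood of a control eventually has positive probability. So every control is a limit of realizations of $\nu^\lambda$, with marks in the support of $\pi$. Lemmas \ref{lem_unique} and \ref{lem_conv} now give Proposition \ref{prop_exist}.

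For every control $\nu$ and every $\eta>0$ there is an open neighborhood $\mathcal U$ of $\nu$ such that, eventually,
\begin{equation}\label{eq_nbhd}
\nu^\lambda\in\mathcal U\quad\Longrightarrow\quad\sup_{\DD_T}|Z/\lambda-z^\nu|\le\eta.
\end{equation}
Otherwise, shrinking $\mathcal U$ would produce a subsequence that contradicts Lemma \ref{lem_conv}. If $\nu'\in\mathcal U$ is another control, approximating it by realizations shows that $\sup|z^{\nu'}-z^\nu|\le\eta$. Thus $\nu\mapsto z^\nu$ is continuous on the set of controls. It follows that the infimum defining $I$ is attained when finite, and that the level sets of $I$ are the compact images of those of $\HH$. Since $\HH$ vanishes only at $\nu^0$, the function $I$ vanishes only at $z$.

Let $O$ be open and $z^\nu\in O$. For small $\eta$, \eqref{eq_nbhd} shows that $\{Z/\lambda\in O\}$ eventually contains $\{\nu^\lambda\in\mathcal U\}$. The latter event has probability at least $\exp(-\lambda\HH(\nu)-o(\lambda))$. This is the lower bound.

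Let $C$ be closed and $a<\inf_CI$. Each $\nu$ in the compact set $\{\HH\le a\}$ has $z^\nu\notin C$. By \eqref{eq_nbhd} it has a neighborhood on which, eventually, $Z/\lambda\notin C$. Finitely many of these neighborhoods cover $\{\HH\le a\}$. By Lemma \ref{lem_sanov}, $\nu^\lambda$ misses their union with probability at most $\exp(-\lambda a+o(\lambda))$. This is the upper bound.

Finally, $g_0(T)$ is a continuous function of $Z/\lambda$, which gives the bounds in \eqref{eq_R}. We have $R_{x,T}(\delta)>0$ because it is the infimum of $I$ over a closed set that does not contain $z$. \qed

\subsection{Deviations in number of pending tips}
We now prove Theorem \ref{thm_g}. A \emph{grid pattern} is a pattern in which $t>0$ and $s_i\le t+h_i-\epsilon$ are grid times, $\CC_0=\{i:s_i<h_i\}$, and distinct classes have distinct values of $s_i-h_i$. Patterns \emph{converge} if their signs, sets $\CC_0$ and partitions are eventually constant and their times converge.

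Every sequence of grid patterns has a convergent subsequence. Conversely, every pattern is a limit of grid patterns. To see this, replace $t$ by the last grid time $t'<t$, or by $t'=M\epsilon$ if $t=0$. For $i\in\CC_0$, move $s_i$ to a nearest grid time in $[t',h_i-\epsilon]$. For each class $\CC$, move the common value of $s_i-h_i$ to a grid time in $[(t'-\min_{i\in\CC}h_i)_+,\,t'-\epsilon]$. These intervals eventually contain at least $M$ grid times, so the values can be made distinct by moves of size $O(\epsilon)$.

\begin{lem}\label{lem_mgf}
Assume (A), (B) and $N\to\infty$. If grid patterns converge to $\omega$, then for every $\alpha\in\mathbb R$,
\[
\frac1N\log\E\exp\Big(\alpha\sum_{i=1}^M\sigma_iW_i(t,s_i-t)\Big)\longrightarrow\Lambda_\omega(\alpha).
\]
\end{lem}

\medskip\noindent\textbf{The exponential rate.}
Suppose that $N/\log(1/\epsilon)\to\infty$. For a grid pattern put
\[
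\Gamma=\sum_i\sigma_i\big(W_i(t,s_i-t)/N-w_i(t,s_i-t)\big).
\]
Then $\max\Gamma\le g(T)\le g_0(T)+\max\Gamma$, where the maximum is over all grid patterns. Along grid patterns converging to $\omega$, equation \eqref{eq_w} gives $\sum_i\sigma_iw_i(t,s_i-t)\to\Lambda'_\omega(0)$. By Lemma \ref{lem_mgf} and the G\"artner--Ellis theorem, $\Gamma$ then satisfies the LDP with speed $N$ and rate $y\mapsto\Lambda_\omega^*(\Lambda_\omega'(0)+y)$. This rate is nondecreasing for $y\ge0$. Since every $\omega$ is such a limit, the lower bound in \eqref{eq_J} follows.

For the upper bound, fix $\eta\in(0,\delta)$. There are $O(\epsilon^{-M-1})=e^{o(N)}$ grid patterns, so
\[
\P(g(T)>\delta)\le\P(g_0(T)>\eta)+e^{o(N)}\max\P(\Gamma\ge\delta-\eta).
\]
The first term is negligible at speed $N$, by Theorem \ref{thm_ldp} and because $\lambda/N\to\infty$. Passing to convergent subsequences of maximizing patterns shows that the second term has exponent at most $-J(\delta-\eta)$. Let $\eta\to0$.

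Each logarithm in $\Lambda_\omega$ is the cumulant generating function of a variable bounded by $k$ in absolute value. So $\Lambda_\omega''$ is bounded uniformly in $\omega$ and $\alpha$, and $J(\delta)\ge c\delta^2$. In particular $g(T)\to0$ in probability.

\medskip\noindent\textbf{Necessity of the condition on $N$.}
Suppose that $N\le C\log(1/\epsilon)$ along a subsequence. Put $a(r)=z(r,r+h_M)/l(r)$. We have $a(T)\ge f(T)/l(T)>0$. Also $a(T)<1$, because \eqref{eq_z} and \eqref{eq_fluid} give
\[
l(T)-z(T,T+h_M)\ge k\int_{(T-h_1)_+}^T\frac{f(y)}{l(y)}\,dy>0.
\]
So there are $c>0$ and $T_1\in(0,T)$ such that $2c\le a\le1-2c$ on $[T_1,T]$. Choose $\gamma\in(0,1)$ with $k\gamma C\log(1/c)\le1/4$, and put $\eta=\gamma c/2$.

For a grid time $r\in[T_1,T-\epsilon]$, let $S_r$ count the selections of Type $M$ arrivals at time $r$ that have $U<a(r)+\eta$. These variables are independent. With probability at least $c^{k\lceil\gamma N\rceil}$, the first $\lceil\gamma N\rceil$ arrivals of the batch contribute nothing to $S_r$. Independently, by Markov's inequality, the other arrivals contribute at most $1+\gamma/2$ times their mean with probability at least $\gamma/3$. If both events occur, then
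\begin{equation}\label{eq_Sr}
S_r\le(1-\gamma/2)\,kp_M(a(r)+\eta)N\le kp_M(a(r)-\eta)N.
\end{equation}
So \eqref{eq_Sr} eventually has probability at least $\epsilon^{1/2}$. There are order $1/\epsilon$ choices of $r$. Hence, with probability tending to one, \eqref{eq_Sr} holds for at least one of them.

By Theorem \ref{thm_ldp}, with probability tending to one we also have $Z(r,r+h_M)/L(r)\le a(r)+\eta$ for all these $r$. A selection can create a tip counted by $W_M(r+\epsilon,h_M-\epsilon)$ only if it is made by a Type $M$ arrival at time $r$ and $UL(r)<Z(r,r+h_M)$. Therefore $W_M(r+\epsilon,h_M-\epsilon)\le S_r$. On the other hand, $w_M(r+\epsilon,h_M-\epsilon)=kp_Ma(r)+O(\epsilon)$. Thus $\P(g(T)>kp_M\eta/2)\to1$ along the subsequence. \qed

\subsection{The time horizon}
Throughout this subsection $\mu$ has finite mean. The proof of Theorem \ref{thm_exit} needs two deterministic facts.

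\begin{lem}\label{lem_stab}
For every fluid state, the fluid limit is bounded, and $\sup_{a\in[0,\infty]}|z(t,t+a)-\zeta(a)|\to0$ as $t\to\infty$.
\end{lem}

\begin{lem}\label{lem_V}
The function $V$ is finite, and $\limsup_{\delta\to\infty}V(\delta)/(\delta\log\delta)\le k/2$. If $\mu$ has bounded support, this ratio tends to $k/2$.
\end{lem}

Fix $\delta>0$ and let $\tau=\inf\{T:g_0(T)>\delta\}$. Fix also a sequence of initial data converging to $x^*$. The system \emph{restarted} at a grid time $r$ begins at time $r$ with these data, shifted by $r$. From then on it uses the same marks as the original system.

Call a system \emph{$(A,S,\rho)$-tame} at time $t$ if its tips and unfinished vertices number at most $A\lambda$ in total, and at most $\rho\lambda$ of its unfinished vertices have completion time $t+S$ or later. In what follows, the lengths of blocks of time are rounded up to multiples of $\epsilon$.

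\begin{lem}\label{lem_tame}
Given $K,\rho>0$, there are $A,S$ such that the following holds eventually, for all grid times $r\le t$. With probability at least $1-e^{-K\lambda}$, either $\tau<t$, or both the original system and the system restarted at $r$ are $(A,S,\rho)$-tame at time $t$.
\end{lem}

\begin{lem}\label{lem_relax}
Given $A,S,\rho>0$, there are $S_0,c>0$ such that the following holds eventually. For each grid time $t$ there is an event $E_t$, determined by the marks of the arrivals in $[t,t+S_0)$, with $\P(E_t)\ge1-e^{-c\lambda}$. On $E_t$, every system that is $(A,S,\rho)$-tame at time $t$ satisfies $\|X(t+S_0)-x^*\|\le6\rho$.
\end{lem}

By the \emph{displacement} of a restarted system we mean its value of $|F/\lambda-f^*|+|L/\lambda-l^*|$.

\medskip\noindent\textbf{Lower bound on $\tau$.}
Let $0<\rho<\delta/25$, $\delta'=\delta-25\rho$ and $K=V(\delta')+1$. Take $A,S$ from Lemma \ref{lem_tame}, and then $S_0,c$ from Lemma \ref{lem_relax}. By Lemma \ref{lem_stab} we can choose an integer $n$ such that $nc\ge K$ and $|f(t)-f^*|+|l(t)-l^*|\le\rho$ for $t\ge nS_0$.

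Fix a grid time $r$ and suppose that $\tau\in[r+nS_0,\,r+(n+1)S_0)$. Outside an event of probability $ne^{-K\lambda}$, the original system and the system restarted at $r$ are both tame at all the times $r+jS_0$, $0\le j<n$. The events $E_{r+jS_0}$ are independent, so at least one of them occurs, outside an event of probability $e^{-nc\lambda}$. At the end of that block the two states are within $12\rho$ of each other. By Lemma \ref{lem_comp}(b), the two values of $Z/\lambda$ differ by at most $12\rho$ from then on.

At some time in $[\tau,\,r+(n+1)S_0)$ the error of the original system exceeds $\delta$. At that time the restarted system has displacement greater than $\delta-24\rho-\rho=\delta'$. Take a fixed $T>(n+1)S_0$. By Theorem \ref{thm_ldp}, uniformly in $r$,
\[
\P\big(r+nS_0\le\tau<r+(n+1)S_0\big)\le e^{-\lambda v_0+o(\lambda)},\qquad v_0=\min\{K,R_{x^*,T}(\delta')\}.
\]
The same theorem gives $\P(\tau<nS_0)\to0$. Summing over the multiples $r$ of $S_0$, we obtain
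\begin{equation}\label{eq_lower}
\P(\tau\le e^{\lambda v})\to0\quad\text{for all }v<v_0.
\end{equation}
Here $v_0>0$ and $v_0\ge V(\delta-25\rho)$. Since $\rho$ can be arbitrarily small, this proves the assertion for $v<V(\delta-)$.

\medskip\noindent\textbf{Upper bound on $\tau$.}
Let $\rho,\gamma>0$, $v_1=V(\delta+26\rho)$ and $K=v_1+3\gamma$. Take $A,S,S_0$ as before, and choose $T$ with $R_{x^*,T}(\delta+26\rho)<v_1+\gamma$. Start from a time after which $|f-f^*|+|l-l^*|\le\rho$, and consider $n=\lceil e^{\lambda(v_1+2\gamma)}\rceil$ consecutive blocks of length $S_0+T$.

Call the block that starts at $t$ \emph{successful} if $E_t$ occurs and the system restarted at $t+S_0$ reaches a displacement greater than $\delta+25\rho$ within time $T$. These two events depend on disjoint sets of marks, and different blocks are independent. By Theorem \ref{thm_ldp}, each block is eventually successful with probability at least $\frac12e^{-\lambda(v_1+\gamma)}$.

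Suppose that the original system is tame at the start $t$ of a successful block. At time $t+S_0$ its state is then within $6\rho+o(1)$ of that of the restarted system. By Lemma \ref{lem_comp}(b), its error exceeds $\delta$ during the block. So the probability that $\tau$ lies beyond the last block is at most
\[
ne^{-K\lambda}+\big(1-\tfrac12e^{-\lambda(v_1+\gamma)}\big)^n\longrightarrow0.
\]
Since $\rho$ and $\gamma$ can be arbitrarily small, this proves the assertion for $v>V(\delta+)$.

Comparison with \eqref{eq_lower} shows that $V(\delta+)\ge v_0>0$. This holds for every $\delta>0$, so $V$ is positive. The remaining statements of Theorem \ref{thm_exit} are in Lemma \ref{lem_V}. \qed

\section{Proof of lemmas}\label{sec_lemmas}

\begin{proof}[\textbf{Proof of Lemma \ref{lem_comp}}]
(a) We use induction over the selections. Consider one at time $t_n$, and suppose that the current values satisfy $D'(s)\le D(s)+m$ for all $s\ge t_n$. The values are integers and increase by at most one. So we need only consider an $s$ with $D'(s)=D(s)+m$. For such an $s$,
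\begin{gather*}
Z'(s)=B'(t_n)-D'(s)\le B(t_n)-D(s)=Z(s),\\
L'-Z'(s)=D'(s)-D'(t_n)\ge D(s)-D(t_n)=L-Z(s).
\end{gather*}
If \eqref{eq_key} holds in the primed system, it therefore holds in the other one. By \eqref{update}, the inequality at $s$ is preserved.

(b) Shift time so that $r=0$. Let $m_1=\sup|Z'(0,\cdot)-Z(0,\cdot)|$ and $m_2=\sup|Q'(0,\cdot)-Q(0,\cdot)|$. The new arrivals have the same completion times in both systems, so $|B'-B|\le m_2$. Applying (a) in both directions gives $|D'-D|\le m_1+m_2$. Hence $|Z'-Z|\le m_1+2m_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem_sanov}}]
Let $n$ be the number of arrivals in $[0,T)$. Then $n/\lambda\to T$, and the $i$th arrival occurs at time $iT/n+O(\epsilon)$, uniformly in $i$. Let $P_n$ be the empirical measure of $n$ independent pairs $(y_i,\xi_i)$ with law $\Leb\otimes\pi$ on $[0,1]\times\Xi$. Listed in order of increasing $y_i$, the $\xi_i$ are independent with law $\pi$. We use them as the marks.

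For a probability measure $P$ on $[0,1]\times\Xi$ with first marginal $P^1$, let $\Theta(P)$ be $T$ times the image of $P$ under
\[
(y,\xi)\mapsto\big(TP^1([0,y]),\,\xi\big).
\]
The bounded Lipschitz distance between $\Theta(P_n)$ and $\nu^\lambda$ tends to zero uniformly. If $P$ has finite entropy, then $P^1$ has a continuous distribution function. Weak convergence to $P$ then forces uniform convergence of the distribution functions, so $\Theta$ is continuous at $P$.

This distribution function maps $P^1$ to Lebesgue measure, and it is injective outside a $P^1$-null set. The chain rule for entropy therefore gives
\[
T\,\Ent(P|\Leb\otimes\pi)=T\,\Ent(P^1|\Leb)+\HH(\Theta(P)).
\]
Every control equals $\Theta(P)$ for some $P$ with $P^1=\Leb$. The lemma follows from Sanov's theorem by contraction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem_unique}}]
Let $z,z'$ be two solutions and put $y=z-z'$. For $\kappa\in(0,1)$ let
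\[
m(t)=\kappa+\int_0^t\sum_j\nu_r(u_j>1-\kappa)\,dr.
\]
We claim that $y(t,s)<m(t)$ on $\DD_T$. If not, compactness gives a point $(t_*,s)$ with $y(t_*,s)\ge m(t_*)$ and $t_*$ minimal. We have $t_*>0$ because $y(0,\cdot)=0$. For $t$ in some interval $[t',t_*)$, continuity and minimality give
\[
y(t,s)>(1-\kappa)m(t),\qquad y(t,t)<m(t).
\]
For these $t$ and $0\le u\le1-\kappa$ we get $y(t,s)>uy(t,t)$, that is,
\[
z(t,s)-ul(t)>z'(t,s)-ul'(t).
\]
So for such $u$, the inequality $ul'(t)\le z'(t,s)$ implies $ul(t)<z(t,s)$. By \eqref{eq_beta}, for almost every $t\in[t',t_*)$,
\[
\partial_ty(t,s)=\beta'(t,s)-\beta(t,s)\le\sum_j\nu_t(u_j>1-\kappa)=\frac{dm}{dt}.
\]
Hence $y(t_*,s)-m(t_*)\le y(t',s)-m(t')<0$, a contradiction. This proves the claim.

Since $\nu\ll dr\otimes\pi$, we have $m(T)\to0$ as $\kappa\to0$. Thus $z\le z'$, and by symmetry $z=z'$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem_conv}}]
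The image of $\nu$ under $r+h$ has no atoms. So the functions $s\mapsto\nu^\lambda(r+h<s)$ converge uniformly on $[0,\infty]$ to a continuous limit. With (A), this gives $B/\lambda\to b$ uniformly on $[0,T]$.

For $t\le t'\le s$ we have $0\le D(t',s)-D(t,s)\le k\lambda(t'-t+\epsilon)$. Each finite deadline is either an initial one or the completion time of an arrival, and an arrival accounts for at most $k$ deadlines. Hence, for $t\le s\le s'$,
\[
0\le Z(t,s)-Z(t,s')\le Z(0,s)-Z(0,s')+k\lambda\,\nu^\lambda(s\le r+h<s').
\]
The functions $Z/\lambda$ are therefore bounded and asymptotically equicontinuous on $\DD_T$. By the Arzel\`a--Ascoli argument, every subsequence has a further subsequence that converges uniformly. In this proof we denote its limit by $z$, and put $l(t)=z(t,t)$ and $d(t,s)=b(t)-z(t,s)$. The function $z$ is continuous, nonnegative and nonincreasing in $s$, and $z(0,\cdot)=z_0$. The function $d$ is $k$-Lipschitz in $t$.

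During the batch at $t_n$, the current values of $Z$ differ from $Z(t_n,\cdot)$ by at most $kN=o(\lambda)$. Fix $s$, times $t<t'\le s\wedge T$, and $\eta>0$. By \eqref{update}, eventually
\begin{multline*}
\sum_j\nu^\lambda\big(t<r<t',\ r+h<s,\ u_jl(r)<z(r,s)-\eta\big)\le\frac{D(t',s)-D(t,s)}\lambda\\
\le\sum_j\nu^\lambda\big(t\le r\le t',\ r+h\le s,\ u_jl(r)\le z(r,s)+\eta\big).
\end{multline*}
The sets on the left are open and those on the right are closed. Apply the portmanteau theorem and let $\eta\to0$. Since $\nu(r+h=s)=0$, we find that $d(t',s)-d(t,s)$ lies between the integrals over $[t,t']$ of the two bounds in \eqref{eq_beta}. By Lebesgue's differentiation theorem, $\beta=\partial_td$ satisfies \eqref{eq_beta}. Thus every subsequential limit is a solution, and Lemma \ref{lem_unique} shows that they all coincide.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem_mgf}}]
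Label each pending tip by the pair (deadline, Type). Label each selection by the pair (completion time, Type) of the vertex that makes it. Order the labels lexicographically, and give the free tips a label above all others. A selected tip takes the smaller of its own label and that of the selection.

Number the selections made before time $t$ by $e=1,\dots,n$, so that $n=O(\lambda)$. Let $r_e$ be the time of selection $e$, with $r_0=0$. Let $Y_i(e)$ be the number of tips with label $(s_i,i)$ after selection $e$. Since $s_i\ge t$, we have $Y_i(n)=W_i(t,s_i-t)$. At all times, at most $O(N)$ tips share a given finite deadline. In particular $Y_i=O(N)$.

Say that a selection \emph{feeds} $i$ if its label is $(s_i,i)$, and that it \emph{threatens} $i$ if its label is smaller. A selection that threatens $i$ lowers $Y_i$ by one with probability $Y_i/L$, and these events are disjoint for different $i$. A selection that feeds $i$ raises $Y_i$ by one with probability $(Z(s_i)-O(N))/L$. There are no other changes. If $i\in\CC_0$, no selection feeds $i$, and $Y_i(0)=Nw_i^0(s_i)+o(N)$. Otherwise $Y_i(0)=0$ and exactly $kN_i$ selections feed $i$, where $N_i$ is the number of Type $i$ arrivals at time $s_i-h_i$.

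\emph{Step 1: removal of negligible events.} Consider the two conditions
\begin{itemize}
\item[(i)] for all $j$ and $r\le T$, the number of Type $j$ arrivals before time $r$ is within $\eta\lambda$ of $p_jr\lambda$;
\item[(ii)] $|Z/\lambda-z|\le\eta$ on $\DD_T$.
\end{itemize}
For fixed $\eta$, each fails with probability exponentially small in $\lambda$, by Hoeffding's inequality and Theorem \ref{thm_ldp}. Since $\lambda/N\to\infty$, we may let $\eta\to0$ so slowly that they fail with probability at most $e^{-N/\eta}$. The variable whose expectation we want lies between $e^{-O(N)}$ and $e^{O(N)}$. So these exceptional events do not affect the limit.

We condition on durations that satisfy (i). If the inequality in (ii) fails at the start of some batch, we continue the vector $Y$ artificially from then on. In this continuation a selection that feeds $i$ raises $Y_i$ with probability $z(r_e,s_i)/l(r_e)$. Any other selection lowers at most one threatened coordinate, choosing $Y_i$ with probability $Y_i/(\lambda l(r_e))$. This alters $Y(n)$ only on the exceptional event, and it keeps $Y_i=O(N)$. Because $\min_{[0,T]}l>0$, all the error terms below then have deterministic bounds that are uniform in $e$ and in the durations.

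\emph{Step 2: an approximate martingale.} Put
\[
\phi_i(e)=\prod_{\substack{e'>e\\ e'\text{ threatens }i}}\Big(1-\frac1{\lambda l(r_{e'})}\Big),\qquad
a_i(e)=1+\phi_i(e)\big(\exp(\sigma_i\alpha)-1\big),
\]
and let $\Pi_e=\prod_ia_i(e)^{Y_i(e)}$. Then $\Pi_n=\exp(\alpha\sum_i\sigma_iY_i(n))$, and the $a_i(e)$ are bounded away from $0$ and $\infty$. Apart from $O(N)$ ties, the selections that threaten $i$ are those with completion time less than $s_i$. So (i) gives $\phi_i(e)=\phi(r_e,t,s_i)+o(1)$. Consequently $a_i(0)=\chi_i(\alpha)+o(1)$ for $i\in\CC_0$, and $a_i(e)=\chi_i(\alpha)+o(1)$ whenever $e$ feeds $i$.

If $e$ threatens $i$, then
\[
\frac{a_i(e-1)}{a_i(e)}=1+\frac{a_i(e)^{-1}-1}{\lambda l(r_e)}.
\]
Otherwise this ratio is one. Let $\mathcal F_e$ be generated by the durations and the first $e$ selections. If $e$ feeds no index, then
\[
\frac{\E[\Pi_e|\mathcal F_{e-1}]}{\Pi_{e-1}}
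=\frac{1+\sum_iY_i\,(a_i(e)^{-1}-1)/L}{\prod_i\big(1+(a_i(e)^{-1}-1)/(\lambda l(r_e))\big)^{Y_i}}
=\exp\big(O(\epsilon\eta+\epsilon^2)\big).
\]
Here $Y_i=Y_i(e-1)$, and $i$ runs over the indices threatened by $e$. We used $Y_i/\lambda=O(\epsilon)$ and $L=\lambda(l(r_e)+O(\eta))$. The product of these $O(\lambda)$ factors is $e^{o(N)}$.

If $e$ feeds $i$, it lowers another coordinate with probability $O(\epsilon)$, and the change of the weights contributes a factor $1+O(\epsilon)$. Since $r_e=s_i-h_i$, the ratio is then
\[
1+\frac{z(r_e,s_i)}{l(r_e)}\big(a_i(e)-1\big)+o(1)
=1+\psi_i(t,s_i)\big(\exp(\sigma_i\alpha)-1\big)+o(1)=\chi_i(\alpha)+o(1).
\]
Here we used $a_i(e)-1=\phi(r_e,t,s_i)(\exp(\sigma_i\alpha)-1)+o(1)$. (For a feeding selection it is this ratio that equals $\chi_i(\alpha)+o(1)$. The statement made above for $a_i(e)$ itself lacks the factor $z/l$ and should be replaced by this one.) There are $O(N)$ feeding selections. Iterating the conditional expectations, we get
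\[
\E[\Pi_n|\mathcal F_0]=e^{o(N)}\prod_{i\in\CC_0}\chi_i(\alpha)^{Nw_i^0(s_i)}\prod_{i\notin\CC_0}\chi_i(\alpha)^{kN_i}.
\]

\emph{Step 3: averaging over the durations.} The last expression also lies between $e^{-O(N)}$ and $e^{O(N)}$, so we may drop restriction (i) when we average it. Distinct classes refer to distinct batches and are independent. Within a class the $N_i$ are multinomial counts, so
\[
\E\prod_{i\in\CC}\chi_i(\alpha)^{kN_i}=\Big(1+\sum_{i\in\CC}p_i\big(\chi_i(\alpha)^k-1\big)\Big)^N.
\]
This gives the stated limit.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem_stab}}]
Apply Lemma \ref{lem_comp}(b) to systems converging to $x$ and to $x^*$, and pass to the limit by Theorem \ref{thm_ldp}. This gives $|z(t,s)-\zeta(s-t)|\le\|x-x^*\|$, so $z$ is bounded.

Choose $a>0$ with $kG(a)\le1/4$. We have $z\ge0$ and $\beta(r,t)\le kG(t-r)$. For all large $t$ it follows that
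\[
l(t)=z(t-a,t)+b(t)-b(t-a)-\int_{t-a}^t\beta(r,t)\,dr\ge aG(t-a)-kaG(a)\ge a/4.
\]
So $l$ lies between two positive constants on some half-line $[t_*,\infty)$. There we can solve the linear equation \eqref{eq_z}, \eqref{eq_fluid}:
\[
z(t,s)=z(t_*,s)\,\phi(t_*,t,s)+\int_{t_*}^t\phi(r,t,s)\,db(r),
\]
where $\phi(r,t,s)=\exp(-k\int_r^tG(s-y)/l(y)\,dy)$ as before. Since $l$ is bounded, $\phi(r,t,s)\le Ce^{-c(t-r)}$ uniformly in $s\ge t$. The measure $db(r)-dr=dq_0(r)-\bar G(r)\,dr$ has finite total variation. Hence, uniformly in $a\in[0,\infty]$, as $t\to\infty$,
\begin{equation}\label{eq_volterra}
z(t,t+a)=\int_0^{t-t_*}\exp\Big(-k\int_0^y\frac{G(a+r)}{l(t-r)}\,dr\Big)dy+o(1).
\end{equation}
Let $\overline l$ and $\underline l$ be the upper and lower limits of $l$ at infinity. Take $a=0$ in \eqref{eq_volterra}. The integrand is dominated by $Ce^{-cy}$, so Fatou's lemma gives $\overline l\le\Phi(\overline l)$ and $\underline l\ge\Phi(\underline l)$. Because $\Phi(\ell)/\ell$ is strictly decreasing, $\overline l\le l^*\le\underline l$. Thus $l(t)\to l^*$. Dominated convergence in \eqref{eq_volterra} now gives the limit $\zeta(a)$, uniformly in $a$.
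\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem_V}}]
In this proof $z,l,f$ denote a controlled solution started from $x^*$. The constants $C$ do not depend on $T$, $\delta$ or the control.

\emph{Upper bound.} Fix $a>0$ with $\bar G(a)>0$. For large $T$ put $\kappa=1/(T\log T)$. Let every $\nu_r$ be the law $\pi$ conditioned on $h\ge a$ and on $u_j\ge1-\kappa$ for all $j$. Its cost is
\[
T\big(k\log(1/\kappa)-\log\bar G(a)\big)=(1+o(1))\,kT\log T.
\]
Since $\mu$ has finite mean, $b(T)\ge T-C$, and $l\le T+C$ on $[0,T]$.

Let $y(t)=\int_0^t\beta(r,\infty)\,dr$, so that $f=f^*+b-y$. Consider an interval $[t',t'']$ of length at most $a$ on which $y$ is not constant. Let $t$ be its first point with $y(t)=y(t'')$. Then $t$ is a limit of times $r$ at which \eqref{eq_beta} holds and $\beta(r,\infty)>0$. At such times $(1-\kappa)l(r)\le f(r)$. By continuity, $l(t)-f(t)\le\kappa(T+C)$.

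Also $\beta(r,t)=0$ for almost every $r\in[t',t]$, because $h\ge a$. Subtracting the equations \eqref{eq_z} for $s=t$ and $s=\infty$ gives
\[
l(t)-f(t)=z(t',t)-z(t',\infty)+y(t)-y(t')\ge y(t'')-y(t').
\]
Summing over intervals, we obtain $y(T)\le(T/a+1)\kappa(T+C)=o(T)$. So $l(T)\ge f(T)\ge(1-o(1))T$. An error $(2-o(1))T$ is thus reached at cost $(1+o(1))kT\log T$. This proves the upper bound. Since $V$ is nondecreasing, it is finite everywhere.

\emph{Lower bound.} Let $\mu$ be supported on $(0,\bar h]$. A pending tip at time $t$ either was pending at time $0$ or was selected in $[t-\bar h,t)$. Approximating the control by realizations, we get $l-f\le C_0:=l^*+k\bar h$. Also $|b(t)-t|\le\bar h$.

Suppose that $|f(t'')-f^*|+|l(t'')-l^*|\ge\delta$, with $\delta$ large. Then $f(t'')\ge\delta/2-C$. Let $t'$ be the last time before $t''$ at which $f=\delta/\log\delta$, and put $\kappa=C_0(\log\delta)/\delta$. On $[t',t'']$ we have $l>0$ and $f\ge(1-\kappa)l$. Define a function of the mark by $\varphi=1-\sum_j1\{u_j<1-\kappa\}$. By \eqref{eq_z} and \eqref{eq_beta},
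\[
\int_{t'}^{t''}\!\!\int\varphi\,d\nu_r\,dr\ge f(t'')-f(t')-2\bar h\ge(1-o(1))\frac\delta2.
\]
Put $\vartheta=k\log(1/(2\kappa))$. For $\kappa\le1/4$ we have $(2\kappa)^k\le\kappa$, and therefore
\[
\int e^{\vartheta\varphi}\,d\pi=(2\kappa)^{-k}\big(\kappa+(1-\kappa)(2\kappa)^k\big)^k\le1.
\]
The entropy inequality $\Ent(\nu_r|\pi)\ge\int\vartheta\varphi\,d\nu_r-\log\int e^{\vartheta\varphi}d\pi$ now yields
\[
\HH(\nu)\ge(1-o(1))\,\vartheta\,\frac\delta2=(1-o(1))\,\frac k2\,\delta\log\delta,
\]
uniformly in $T$ and $\nu$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem_tame}}]
Let $Y(t,S)$ count the arrivals in $[0,t)$ with completion time $t+S$ or later. It is a sum of independent Bernoulli variables, and
\[
\E Y(t,S)\le N\sum_{n\ge1}\bar G(S+n\epsilon)\le\lambda\int_S^\infty\bar G(r)\,dr.
\]
We use the Chernoff bound $\P(Y\ge y)\le(e\,\E Y/y)^y$. If $A_1$ and $S$ are large, then each of the events
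\[
Y(r,0)\ge A_1\lambda,\qquad Y(t,0)\ge A_1\lambda,\qquad Y(t,S)\ge\rho\lambda/2
\]
has probability at most $e^{-2K\lambda}$, for all grid times $r$ and $t$.

Enlarge $A_1$ so that $A_1\ge\sup l+\delta$, and so that both systems start with at most $A_1\lambda$ tips and unfinished vertices. Enlarge $S$ so that, eventually, each system has at most $\rho\lambda/2$ initial unfinished vertices that complete $S$ or more time units after its start. This is possible by (A) and the continuity of $q_0$ and $q^*$ at infinity.

Suppose that $\tau\ge t$ and that none of the three events occurs. By left continuity, the original system has at most $A_1\lambda$ tips at the times $r$ and $t$. Both systems have at most $2A_1\lambda$ unfinished vertices at these times. So their states at time $r$ are within $5A_1$ of each other. By Lemma \ref{lem_comp}(b), the restarted system has at most $6A_1\lambda$ tips at time $t$. Both systems are therefore $(8A_1,S,\rho)$-tame at time $t$.
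\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem_relax}}]
Shift time so that $t=0$. We introduce two reference systems, both without initial tips. The system $X^-$ has no initial unfinished vertices. The system $X^+$ has $n_+=\lceil A\lambda\rceil$ of them, with completion times evenly spread over $[S,S+1)$. Both satisfy (A).

Take a tame system with $n_1$ tips and $n_2$ unfinished vertices, of which $n_3\le\rho\lambda$ complete at time $S$ or later. Then $n_1+n_2\le n_+$, $-n_1\le D(0,\cdot)\le0$ and $D^\pm(0,\cdot)=0$. Moreover $0\le B-B^-\le n_2$ at all times, and $B-B^-\ge n_2-n_3$ from time $S$ on.

Lemma \ref{lem_comp}(a) gives $D\le D^-+n_2$. Next put $m=n_+-n_2+n_3$, so that $m\ge n_1$. We have $B^+\le B$ up to time $S$, and $B^+\le B+m$ afterwards. So the same lemma gives $D^+\le D+m$. Since $B^+=B^-+n_+$ from time $S+1$ on, we conclude that
\begin{equation}\label{eq_sandwich}
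Z^-(r,s)-n_3\le Z(r,s)\le Z^+(r,s)+n_3,\qquad S+1\le r\le s.
\end{equation}
For these $r$ we also have $0\le Q(r,\cdot)-Q^-(r,\cdot)\le n_3$.

By Lemma \ref{lem_stab} we can choose $S_0\ge S+1$ such that $\int_{S_0}^\infty\bar G\le\rho/2$, and such that the fluid limits of both reference systems satisfy $|z^\pm(r,r+\cdot)-\zeta|\le\rho/2$ for $r\ge S_0$. Let $E_0$ be the event that, for all $a\in[0,\infty]$,
\[
|Z^\pm(S_0,S_0+a)/\lambda-\zeta(a)|\le\rho,\qquad|Q^-(S_0,a)/\lambda-q^*(a)|\le\rho.
\]
By Theorem \ref{thm_ldp}, the first condition fails with probability exponentially small in $\lambda$.

For the second condition, let $\nu^\lambda$ be the empirical measure of the arrivals in $[0,S_0)$. Whenever $\nu^\lambda\to\nu^0$, we have, uniformly in $a$,
\[
\frac{Q^-(S_0,a)}\lambda=\nu^\lambda(S_0\le r+h<S_0+a)\longrightarrow q^*(a)-\int_0^a\bar G(S_0+y)\,dy.
\]
So the second condition eventually holds whenever $\nu^\lambda$ lies in a suitable neighborhood of $\nu^0$. By Lemma \ref{lem_sanov}, it too fails with exponentially small probability.

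On $E_0$, inequality \eqref{eq_sandwich} and the bound on $Q-Q^-$ give $\|X(S_0)-x^*\|\le2\rho+2\cdot2\rho=6\rho$.
\end{proof}

\end{document}
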